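# Blessings of a Second Objective: Implicit Exploration in Linear Bandits with Curved Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ann and Oh (2026) showed that a mostly greedy algorithm has $\tilde O(\sqrt T)$ regret in a linear bandit when the objectives span $\mathbb R^d$ and each has a good arm. This requires at least $d$ objectives, and the rate is already achievable with one. We show that on curved arm sets *two* objectives suffice in every dimension, and that they can lower the optimal regret from $\sqrt T$ to $\log T$.

The deciding condition is whether the Pareto front spans $\mathbb R^d$. If it does, greedy selection has regret $(c^*+o(1))\log T$, where $c^*$ matches a local minimax lower bound. If it does not, the local minimax regret is $\Omega(\sqrt T)$. After one arbitrarily small random perturbation of the arm set, the front spans for all non-parallel pairs of objectives simultaneously, with constants polynomial in $d$. When the front does not span, and even when the objectives coincide, the reward noise of two objectives keeps greedy selection learning, with regret $T^{1/2+o(1)}$. A single algorithm attains both upper bounds. Up to a vanishing random tie-break, it is greedy in all but finitely many rounds.

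## 1 Introduction

A learner with several objectives must serve a range of trade-offs, so it plays a range of arms. Ann and Oh (2026) observed that this variety can replace deliberate exploration, and they called the effect *implicit exploration*. They asked whether multiple objectives can make learning easier, and under exactly which conditions.

Their theorem leaves both questions open. Its conditions are only sufficient, and they include that the objectives span the feature space. Applications, however, often have two or three objectives and many features. Moreover, the resulting $\tilde O(\sqrt T)$ rate is the usual single-objective rate. It shows that the algorithm can be simpler, but not that the problem is easier. We therefore ask:

> *Can a fixed number of objectives make a linear bandit strictly easier in every dimension, and does greedy selection obtain the full benefit?*

We answer this question for curved arm sets, the standard setting in which one objective forces $\sqrt T$ regret (Rusmevichientong and Tsitsiklis, 2010). The table summarizes the results. Upper bounds are for scalarized regret, which dominates effective Pareto regret and also controls fairness.

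| Instance | Algorithm 1 | Local minimax lower bound |
|---|---|---|
| Pareto front spans $\mathbb R^d$ | $(c^*+o(1))\log T$ | $(c^*-o(1))\log T$ |
| Front does not span, $M\ge2$ objectives | $T^{1/2+o(1)}$ | $\Omega(\sqrt T)$ |
| One objective | no guarantee claimed | $\Omega(\sqrt T)$ |

### 1.1 Contributions

- **An exact condition.** Logarithmic regret is achievable near an instance if and only if its Pareto front spans $\mathbb R^d$. In that case greedy selection has the optimal leading constant (Theorems 1 and 2).

- **Two objectives suffice.** After the arm set is smoothed once, every non-parallel pair of objectives has a spanning front, with polynomial conditioning (Theorem 3). Optimizing either objective alone then costs $\Omega(\sqrt T)$, whereas serving all trade-offs between them costs $O(\log T)$. To our knowledge, no such separation was known.

- **No condition on diversity.** With two or more objectives, greedy selection has regret $T^{1/2+o(1)}$ on every curved instance (Theorem 4). Effective Pareto fairness follows (Corollary 2).

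### 1.2 Related work

**Multi-objective bandits.** The problem is due to Drugan and Nowé (2013). For linear rewards, Lu et al. (2019), Park et al. (2025) and Ann and Oh (2026) give $\tilde O(\sqrt T)$ bounds. For finitely many unrelated arms, Guan and Xu (2026) show that Pareto regret matches the regret of the easiest objective. In our setting it can be of smaller order than the regret of every individual objective. Xue et al. (2026) study when more objectives ease identification.

**Free exploration.** Greedy selection succeeds when fresh contexts are diverse (Bastani et al., 2021) or are perturbed in every round (Kannan et al., 2018). Our arm set is perturbed once and then stays fixed. Our spanning condition is a continuous analogue of the condition of Hao et al. (2020) for bounded regret with finitely many contexts; see also Papini et al. (2021). Broder and Rusmevichientong (2012) found a related split between $\sqrt T$ and $\log T$ in pricing. Our lower bounds use the same two tools, two-point testing and the van Trees inequality.

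**Incomplete learning and noise.** With scalar rewards, greedy least squares can stop learning (Lai and Robbins, 1982), and Kaji et al. (2026) show that this is generic for smooth rules in simple regression. Perturbations as large as the confidence set give $\tilde O(\sqrt T)$ regret on curved sets (Abeille et al., 2025). Theorem 4 is closest to work on ensemble sampling, with objectives in the role of ensemble members. There, Janz et al. (2026) show that $O(d\log T)$ members suffice and that $d/2$ can fail. We borrow their device of embedding the noise in Brownian motion. Lemma E.1 adapts the classical escape estimates of Dvoretzky and Erdős (1951) and Spitzer (1958).

**Convex geometry.** A two-objective front is an arc of a shadow boundary. The Blaschke–Kakutani theorem characterizes ellipsoids by the flatness of these boundaries (see Ivanov et al., 2023). In the opposite direction, Bosznay and Garay (1986) show that typical norms admit no nontrivial contractive projections. Theorem 3 is a quantitative statement of this second kind that holds for all arcs. Its proof combines a small-ball estimate with a net, in the manner of Gluskin (1981).

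## 2 Problem settings

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|z\|_A^2=z^\top Az$. The unit ball of $\mathbb R^d$ is $\mathbb B^d$, the probability simplex in $\mathbb R^M$ is $\mathbb S$, and $\mathbf 1=(1,\dots,1)^\top$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

### 2.2 Multi-objective linear bandits

The arm set $\mathcal X\subset\mathbb B^d$ is known, compact and spans $\mathbb R^d$, with $d\ge2$. The unknown objectives are the columns of $\Theta=[\theta_1,\dots,\theta_M]$, and $\|\theta_m\|<2$.

In round $t$, a weight $w_t$ is drawn independently from a distribution $\mathcal W$ with full support on $\mathbb S$. The learner sees $w_t$, plays $x_t\in\mathcal X$, and observes
$$y_t=\Theta^\top x_t+\eta_t,\qquad \eta_t\overset{\text{iid}}\sim N(0,\Gamma),\qquad 0\prec\Gamma\preceq I .$$
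The weight may be a user's preference or the learner's own randomization.

Let $h(\theta)=\max_{z\in\mathcal X}z^\top\theta$, and let $\Delta(\theta,z)=h(\theta)-z^\top\theta$ be the loss of arm $z$ in direction $\theta$. Where $h$ is differentiable, the best arm is unique and equals $x(\theta)=\nabla h(\theta)$.

#### 2.2.1 Effective Pareto regret

The effective Pareto gap (Park et al., 2025) of an arm $z$ is
$$\Delta_\Theta(z)=\max_{x\in\operatorname{conv}\mathcal X}\ \min_m\ \theta_m^\top(x-z)=\min_{w\in\mathbb S}\Delta(\Theta w,z),$$
where the second equality is the minimax theorem. Effective Pareto regret is therefore at most *scalarized regret*:
$$\mathbf{EPR}(T)=\sum_{t\le T}\mathbb E\,\Delta_\Theta(x_t)\ \le\ \sum_{t\le T}\mathbb E\,\Delta(\Theta w_t,x_t)=\mathbf R(T).$$

#### 2.2.2 Effective Pareto fairness

The fairness index of Ann and Oh (2026) is
$$\mathrm{EPFI}_{\epsilon,T}=\inf_{w\in\mathbb S}\frac1T\sum_{t\le T}\mathbb P\big(\Delta(\Theta w,x_t)<\epsilon\big).$$
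Let $\psi_\epsilon=\inf_{w\in\mathbb S}\mathbb P(\|\Theta(w_1-w)\|<\epsilon)$, which is positive by compactness and full support. Since $\Delta(\cdot,z)$ is $2$-Lipschitz, Markov's inequality gives
$$\mathrm{EPFI}_{\epsilon,T}\ge\psi_{\epsilon/3}-\frac{3\,\mathbf R(T)}{\epsilon T}.\tag{1}$$

## 3 Proposed algorithm

### 3.1 An anytime version of MOGRO-RW

We use the MOGRO-RW algorithm of Ann and Oh (2026) with three changes: a ridge term, a slowly growing threshold, and random tie-breaking. *Epoch $j$* consists of the rounds $2^{j-1}\le t<2^j$.

> **Algorithm 1.** Input: $B\ge1$, $q\ge1$, and a basis $S\subset\mathcal X$ of $\mathbb R^d$.
>
> Maintain $V_t=I+\sum_{s\le t}x_sx_s^\top$ and $\hat\Theta_t=V_t^{-1}\sum_{s\le t}x_sy_s^\top$. In round $t$ of epoch $j$:
>
> 1. If $\lambda_{\min}(V_{t-1})<Bj^2$, play the next arm of $S$ in cyclic order. This is a *forced* round.
> 2. Otherwise draw $\zeta_t$ uniformly from the unit sphere, set $\tilde\theta_t=\hat\Theta_{t-1}w_t+2^{-qj}\zeta_t$, and play $x_t\in\arg\max_{z\in\mathcal X}z^\top\tilde\theta_t$. This is a *greedy* round.

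We write $s_0=\lambda_{\min}\big(\frac1d\sum_{z\in S}zz^\top\big)$.

**Remark 1.** The tie-break is smaller than $t^{-q}$, and $q$ may be as large as one likes. It is needed only for Theorem 4, where it breaks an exact symmetry. Consider the original algorithm on the unit ball with the standard basis. After its initial phase the Gram matrix is a multiple of $I$. All later arms and estimates then remain in the span of the $M$ current estimates, so for $M<d$ the minimum eigenvalue stops growing. Janz et al. (2026) exhibit the analogous failure for small ensembles.

### 3.2 Implicit exploration induced by a second objective

A second objective helps in two different ways.

The first is geometric. Two objectives span only a plane, but the map $\theta\mapsto x(\theta)$ is nonlinear. The image of the segment between the objectives is a curve, and a curve can bend through all $d$ dimensions. When it does, optimal play by itself measures every direction at a linear rate.

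The second is probabilistic. Consider two runs of the algorithm that share their reward noise and differ slightly in tie-breaking. While neither run learns, their difference is approximately a martingale whose steps are proportional to its size. With scalar noise, such a martingale collapses to zero. With noise in two or more dimensions it can escape, because planar Brownian motion does not hit points. The runs then separate, so at least one of them must play informative arms.

## 4 Analysis

We make one assumption, which concerns the arm set only near the Pareto front.

**Assumption 1 (Curvature).** There are $r\in(0,1]$ and $L,\mu>0$ such that, on the closed $r$-neighborhood $U$ of $\Theta\mathbb S=\{\Theta w:w\in\mathbb S\}$, the function $h$ is $C^2$ and
$$\nabla^2h\preceq LI,\qquad \nabla^2h+\nabla h\,\nabla h^\top\succeq\mu I .$$

The rank-one term compensates for the identity $\nabla^2h(\theta)\theta=0$. The assumption forces $0\notin U$, since $h$ is not differentiable at $0$. It holds whenever $0\notin\Theta\mathbb S$ and $\operatorname{conv}\mathcal X$ is a convex body around the origin whose boundary is $C^2$ with positive curvature. The algorithm does not need to know $r$, $L$ or $\mu$.

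Under Assumption 1, the effective Pareto front is $\{x(\Theta w):w\in\mathbb S\}$.

**Definition 1 (Spanning instance).** The instance $\Theta$ is *spanning* if its effective Pareto front spans $\mathbb R^d$. By continuity and full support, this is equivalent to
$$G(\Theta):=\mathbb E_{w\sim\mathcal W}\big[x(\Theta w)x(\Theta w)^\top\big]\succ0 .$$

**Example 1 (Euclidean ball).** Here $x(\theta)=\theta/\|\theta\|$. The front spans exactly when the objectives do, which is the assumption of Ann and Oh (2026).

**Example 2 ($\ell_p$ balls).** Let $\mathcal X$ be a scaled $\ell_p$ ball, $1<p<\infty$, such that $\nu=1/(p-1)$ is not an integer. Every $p>2$ qualifies. Let $\theta_1,\theta_2$ have positive entries and distinct ratios $\theta_{2,i}/\theta_{1,i}$. Assumption 1 holds because $h^{1+\nu}$ has a positive diagonal Hessian on the positive orthant.

If $v$ is orthogonal to the front, then $\sum_iv_i(\theta_{1,i}+s\theta_{2,i})^\nu=0$ for all $s\ge0$. Differentiating $k$ times at $s=0$ gives $\sum_iv_i\theta_{1,i}^\nu(\theta_{2,i}/\theta_{1,i})^k=0$ for all $k\ge0$. This Vandermonde system forces $v=0$. So two objectives give a spanning instance in every dimension.

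### 4.1 Regret bound on spanning instances

For a spanning instance, let $H_w=\nabla^2h(\Theta w)$ and
$$c^*(\Theta)=\tfrac12\,\mathbb E_{w\sim\mathcal W}\Big[w^\top\Gamma w\ \operatorname{tr}\big(H_wG(\Theta)^{-1}\big)\Big].$$

**Theorem 1 (Logarithmic regret).** Suppose Assumption 1 holds and $\Theta$ is spanning.

(a) For any inputs, Algorithm 1 has $\mathbf R(T)=(c^*(\Theta)+o(1))\log T$.

(b) Let $r_0\in(0,r]$ and $\lambda\in(0,1]$ be such that $G(\Theta')\succeq\lambda I$ whenever $\max_m\|\theta_m'-\theta_m\|\le r_0$. If $B\ge C(d+\log M)/r_0^2$, then for all $T$,
$$\mathbf R(T)\le\frac{CL}{\lambda^2}\log(eT)+C\,T_0\log^2(eT_0),\qquad T_0=\frac B{s_0}+\frac B\lambda .$$

The proof is in Appendix B.

### 4.2 Lower bounds

Let $\mathbf R^*_\epsilon(T)$ be the infimum over all algorithms of the largest value of $\mathbf R(T)$ among instances $\Theta'$ with $\|\Theta'-\Theta\|\le\epsilon$. Define $\mathbf{EPR}^*_\epsilon(T)$ in the same way. The algorithm may know $\Theta$, $\epsilon$, $\Gamma$ and $T$.

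**Theorem 2 (Local minimax lower bounds).** Suppose Assumption 1 holds and $M\ge1$. There is $c>0$, depending on the instance, such that the following hold.

(a) If $\Theta$ is not spanning, then $\mathbf{EPR}^*_\epsilon(T)\ge c\sqrt T$ for every $\epsilon>0$ and all large $T$.

(b) If $\Theta$ is spanning, then $\lim_{\epsilon\to0}\liminf_{T\to\infty}\mathbf R^*_\epsilon(T)/\log T\ge c^*(\Theta)$.

(c) If $\operatorname{rank}\Theta<d$, then $\mathbf{EPR}^*_\epsilon(T)\ge c\log T$ for every $\epsilon>0$ and all large $T$.

The proof is in Appendix C.

**Discussion of Theorems 1 and 2.** Definition 1 is the exact dividing line between $\log T$ and $\sqrt T$. On spanning instances, deliberate exploration cannot improve even the leading constant uniformly over a neighborhood. With fewer objectives than dimensions, the rate $\log T$ is also optimal for effective Pareto regret.

With one objective the front is a single point, so part (a) always applies. Its proof also applies, with $\mathbb S$ replaced by one weight, to a learner who observes all the rewards but optimizes a fixed trade-off. The benefit thus comes from serving a range of trade-offs, and additional observations alone do not provide it.

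### 4.3 Two objectives suffice on smoothed arm sets

We next show that the behavior in Example 1 is fragile. Let $\mathcal X\subset\mathbb B^d$ be a convex body containing $0$. Assume that its support function is $C^2$ away from $0$, with Hessian at most $\kappa I$ on the unit sphere, where $\kappa\ge1$.

For $j\ge2$, let $\Xi_j$ be independent tensors of order $2^j$ over $\mathbb R^d$ with i.i.d. standard Gaussian entries. Define
$$f_j(\theta)=\|\theta\|\,\big\langle\Xi_j,(\theta/\|\theta\|)^{\otimes2^j}\big\rangle,\qquad h_{\mathcal Y}(\theta)=\tfrac12\|\theta\|+\sum_{j\ge2}a_jf_j(\theta),\qquad a_j=\frac{c_0}{j^22^j\sqrt d},$$
where $c_0$ is a small absolute constant. Thus $h_{\mathcal Y}$ is a rotation-invariant Gaussian perturbation of the support function of a ball.

**Theorem 3 (Smoothed fronts span).** Fix $\tau\in(0,1]$. The following holds with probability at least $1-e^{-d}$. The function $h_{\mathcal Y}$ is the support function of a convex body $\mathcal Y$ with $\frac14\mathbb B^d\subset\mathcal Y\subset\mathbb B^d$. Moreover, the best-arm map $x_\tau$ of
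$$\mathcal X_\tau=(1-\tau)\mathcal X+\tau\mathcal Y$$
satisfies, for all orthonormal $u,e$ and all $\alpha\in(0,1]$,
$$\int_0^\alpha x_\tau(u_s)x_\tau(u_s)^\top ds\ \succeq\ \frac{c\,\tau^2\alpha^5}{d^5\ell^{10}}\,I,$$
where $u_s=u\cos s+e\sin s$ and $\ell=1+\log\frac{\kappa d}{\tau\alpha}$.

**Corollary 1 (Two objectives are easier than one).** On the event of Theorem 3, take the arm set $\mathcal X_\tau$.

(a) Every $\Theta$ with $0\notin\Theta\mathbb S$ satisfies Assumption 1, and it is spanning if and only if $\operatorname{rank}\Theta\ge2$.

(b) Let $M=2$, let $\mathcal W$ be uniform, and suppose $\sigma_{\min}(\Theta)\ge\alpha$ with $\alpha\in(0,1]$. Run Algorithm 1 with $B=Cd/\alpha^2$ and with $S$ equal to $\tau/4$ times the standard basis. Then for all $T$,
$$\mathbf R(T)\le C\Big(\frac{\kappa d}{\tau\alpha}\Big)^{C}\log(eT),\qquad\text{and}\qquad c^*(\Theta)\le\frac{C\kappa d^6\ell^{10}}{\tau^2\alpha^7}.$$

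Both proofs are in Appendix D.

**Discussion of Theorem 3.** The set $\mathcal X_\tau$ lies within Hausdorff distance $2\tau$ of $\mathcal X$. The objectives may be chosen adversarially after the perturbation is revealed. On this one fixed arm set, every nonzero single objective has local minimax regret $\Omega(\sqrt T)$, while every linearly independent pair has regret $O(\log T)$. We have not optimized the polynomial exponents.

### 4.4 Regret bound and fairness on arbitrary instances

When the front does not span, optimal play gives no information about some direction. Greedy play nevertheless gathers almost exactly as much information as is needed. Let
$$K_j=e^{\sqrt j}\quad\text{if }M=2,\qquad\qquad K_j=j^4\quad\text{if }M\ge3 .$$
In this subsection, constants depend on the instance, including $d$, and on the inputs.

**Lemma 1 (Growth of the minimum eigenvalue).** Suppose Assumption 1 holds and $M\ge2$. For all large $j$, with probability at least $1-2\cdot4^{-j}$,
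$$\lambda_{\min}(V_{2^j-1})\ge2^{j/2}K_j^{-C}.$$

**Theorem 4 (Regret on every curved instance).** Suppose Assumption 1 holds and $M\ge2$. For any inputs, the expected total number of forced rounds of Algorithm 1 is finite, and
$$\mathbf R(T)\le\begin{cases}C\sqrt T\,e^{C\sqrt{\log T}},&M=2,\\[2pt] C\sqrt T\,\log^C(eT),&M\ge3.\end{cases}$$

Both proofs are in Appendix E.

**Discussion of Theorem 4.** The objectives may be identical. All that is used is that their noises have a nonsingular covariance. By Theorem 2(a), the exponent $1/2$ is optimal at every non-spanning instance. Algorithm 1 therefore adapts to both regimes without testing which one it faces. Forced rounds raise the minimum eigenvalue only to order $\log^2T$, and the remaining growth comes from greedy rounds.

Combining Theorem 4 with (1) gives the following.

**Corollary 2 (Effective Pareto fairness).** Under the conditions of Theorem 4, $\liminf_{T\to\infty}\mathrm{EPFI}_{\epsilon,T}\ge\psi_{\epsilon/3}>0$ for every $\epsilon>0$.

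## 5 Conclusion

On curved arm sets, the span of the Pareto front determines the optimal regret. Two non-parallel objectives make the front span after a small smoothing, and greedy selection is then optimal including its constant. Without spanning, two objectives still give greedy selection the optimal exponent.

Our assumptions and those of Ann and Oh (2026) are not nested, since they allow finite arm sets and sub-Gaussian noise. It remains open whether the factor multiplying $\sqrt T$ in Theorem 4 can be made polynomial in $d$ and $\log T$.

## Appendix A. Preliminaries

Throughout, $\mathcal F_t$ denotes the history after round $t$. The loss in any round is at most $4$.

**Lemma A.1.** Suppose Assumption 1 holds. Let $\theta,\theta'\in U$, $\delta=\theta-\theta'$, $x=x(\theta)$ and $x'=x(\theta')$. Then
$$\|x-x'\|\le L\|\delta\|,\qquad\Delta(\theta,x')\le\tfrac L2\|\delta\|^2,\tag{2}$$
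$$\mu\|\delta\|^2\le(x-x')^\top\delta+(x^\top\delta)^2+(x'^\top\delta)^2.\tag{3}$$
If $\theta$ is within $r/2$ of $\Theta\mathbb S$, then every $z\in\mathcal X$ satisfies
$$\Delta(\theta,z)\ge\tfrac12\min(1/L,\,r/4)\,\|z-x\|^2.\tag{4}$$

*Proof.* The set $U$ is convex, and $\Delta(\theta,x')=h(\theta)-h(\theta')-\nabla h(\theta')^\top\delta$. This gives (2).

For (3), let $k(s)=\nabla h(\theta'+s\delta)^\top\delta$. Assumption 1 gives $\mu\|\delta\|^2\le k'(s)+k(s)^2$. Since $k$ is monotone, $k(s)^2\le k(0)^2+k(1)^2$. Integrate over $[0,1]$.

For (4), let $s=\min(1/L,r/4)$ and $\theta''=\theta+s(z-x)$, which lies in $U$. Then
$$z^\top\theta''\le h(\theta'')\le h(\theta)+s\,x^\top(z-x)+\tfrac L2s^2\|z-x\|^2 .$$
Rearranging and using $Ls\le1$ gives (4). ∎

**Lemma A.2.** (a) The first $j$ epochs contain at most $2Bj^2/s_0$ forced rounds. Within an epoch, the forced rounds come first.

(b) There is $\beta_j$ with $\beta_j^2\le C(d+\log M)j$ such that the event
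$$\mathcal E_j=\big\{\|\hat\theta_{m,t}-\theta_m\|_{V_t}\le\beta_j\ \text{ for all $m$ and all }t<2^j\big\}$$
has probability at least $1-4^{-j}$. Here $\hat\theta_{m,t}$ is column $m$ of $\hat\Theta_t$.

*Proof.* After $n$ forced rounds the minimum eigenvalue is at least $\lfloor n/d\rfloor ds_0$. So the number of forced rounds is at most $Bj^2/s_0+d$, and $d\le1/s_0$. The threshold is constant within an epoch and $V_t$ is nondecreasing. This proves (a).

For (b), write
$$\hat\Theta_t-\Theta=V_t^{-1}(N_t-\Theta),\qquad N_t=\sum_{s\le t}x_s\eta_s^\top .$$
Apply Lemma F.1 to each column of $N_t$ with failure probability $4^{-j}/M$, using $\det V_t\le2^{jd}$. ∎

## Appendix B. Proof of Theorem 1

By continuity, $r_0$ and $\lambda$ as in part (b) exist for every spanning instance. Choose $j_0$ such that every $j\ge j_0$ satisfies
$$\frac{\beta_j^2}{Bj^2}\le\frac{r_0^2}4,\qquad 2^{-j}\le\frac{r_0}2,\qquad\frac{2Bj^2}{s_0}\le2^{j-2},\qquad B(j+1)^2\le\lambda2^{j-3},\qquad de^{-\lambda2^{j-5}}\le4^{-j}.$$
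Such a $j_0$ exists for every $B\ge1$. Under the hypothesis of (b), the first inequality holds for all $j$, and we can take $2^{j_0}\le CT_0\log^2(eT_0)$.

**Step 1: linear growth of the Gram matrix.** Let $j\ge j_0$. In a greedy round of epoch $j$ we have $\tilde\theta_t=\Theta'w_t$, where $\Theta'=\hat\Theta_{t-1}+2^{-qj}\zeta_t\mathbf 1^\top$. On $\mathcal E_j$, each column of $\Theta'$ is within $r_0$ of the corresponding column of $\Theta$, for every value of $\zeta_t$. Hence $\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}]\succeq\lambda I$.

The epoch contains at least $2^{j-2}$ greedy rounds. By Lemma F.2, $\lambda_{\min}(V_{2^j-1})\ge\lambda2^{j-3}$ with probability at least $1-2\cdot4^{-j}$. In that case all of epoch $j+1$ is greedy.

For $t$ in epoch $j+1$, let $\mathcal G_t$ be the event that round $t$ is greedy, that $\tilde\theta_t\in U$, and that $\lambda_{\min}(V_{t-1})\ge\lambda t/16$. Intersecting the previous event with $\mathcal E_{j+1}$ gives
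$$\mathbb P(\mathcal G_t^c)\le3\cdot4^{-j}\le12/t^2 .$$

**Step 2: proof of (b).** On $\mathcal G_t$, the error $e_t=\tilde\theta_t-\Theta w_t$ satisfies
$$\|e_t-V_{t-1}^{-1}(N_{t-1}-\Theta)w_t\|\le1/t.\tag{5}$$
Since $\mathbb E\|N_{t-1}w_t\|^2\le t$, we obtain $\mathbb E[\|e_t\|^2\mathbb 1_{\mathcal G_t}]\le C/(\lambda^2t)$. By (2), every round $t\ge2^{j_0}$ has expected loss at most $CL/(\lambda^2t)+48/t^2$. Summing, and bounding each earlier round by $4$, proves (b).

**Step 3: proof of (a).** Write $G=G(\Theta)$. Step 2 and (2) give $\mathbb E\|x_t-x(\Theta w_t)\|\to0$. By the law of large numbers, $V_t/t\to G$ in $L^1$. Therefore $tV_{t-1}^{-1}\mathbb 1_{\mathcal G_t}$ is bounded and tends to $G^{-1}$ in probability.

By Burkholder's inequality, $N_{t-1}w_t/\sqrt t$ is bounded in $L^4$. It follows from (5) that $\sqrt t\,e_t\mathbb 1_{\mathcal G_t}$ is bounded in $L^4$ and that
$$\sqrt t\,e_t\mathbb 1_{\mathcal G_t}-G^{-1}N_{t-1}w_t/\sqrt t\ \to\ 0\quad\text{in }L^2 .$$
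For fixed $w$, the second moment matrix of $N_{t-1}w/\sqrt t$ is $(w^\top\Gamma w)(\mathbb EV_{t-1}-I)/t$, which tends to $(w^\top\Gamma w)G$.

By uniform continuity of $\nabla^2h$ on $U$, the loss on $\mathcal G_t$ is $\frac12e_t^\top H_{w_t}e_t+o(\|e_t\|^2)$. The $L^4$ bound makes the expectation of the remainder $o(1/t)$. Hence $t\,\mathbb E\Delta(\Theta w_t,x_t)\to c^*(\Theta)$, and summing proves (a). ∎

## Appendix C. Proof of Theorem 2

Constants in this appendix depend on the instance.

### C.1 Proof of part (a)

Let $v$ be a unit vector orthogonal to the front. Put $\delta=T^{-1/4}$ and $\Theta'=\Theta+\delta v\mathbf 1^\top$. For large $T$, this instance is within $\epsilon$ of $\Theta$, and $\delta\le r/2$.

Fix $w$ and let $b=v^\top x(\Theta w+\delta v)$. Monotonicity of $\nabla h$ gives $b\in[0,1]$, and (3) gives $\mu\delta^2\le\delta b+\delta^2b^2\le2\delta b$. So the front of $\Theta'$ lies in $\{z:v^\top z\ge\mu\delta/2\}$, whereas the front of $\Theta$ lies in $\{z:v^\top z=0\}$. By (4),
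$$\Delta_\Theta(z)\ge c\,(v^\top z)^2,\qquad\Delta_{\Theta'}(z)\ge c\,(\mu\delta/2-v^\top z)_+^2 .$$
The divergence between the laws of the history under the two instances is therefore
$$\mathrm{KL}=\tfrac12\delta^2\,\mathbf 1^\top\Gamma^{-1}\mathbf 1\ \mathbb E_\Theta\sum_{t\le T}(v^\top x_t)^2\le C\,\mathbf{EPR}_\Theta(T)/\sqrt T .$$

Let $A$ be the event that $v^\top x_t\ge\mu\delta/4$ in at least $T/2$ rounds. By the Bretagnolle–Huber inequality,
$$\mathbf{EPR}_\Theta(T)+\mathbf{EPR}_{\Theta'}(T)\ge cT\delta^2\big(\mathbb P_\Theta(A)+\mathbb P_{\Theta'}(A^c)\big)\ge\tfrac c2\sqrt T\,e^{-\mathrm{KL}} .$$
Either $\mathbf{EPR}_\Theta(T)\ge\sqrt T$ or $\mathrm{KL}\le C$. Both cases give the claim. ∎

### C.2 Proof of part (b)

We first remove the radial direction, in which $h$ is flat. Let $a$ be the unit vector pointing to the element of $\Theta\mathbb S$ nearest the origin. Since $0\notin U$, we have $a^\top\theta>0$ on $U$. Put $\chi(\theta)=\theta/(a^\top\theta)$. The set $\chi(U)$ is compact and convex.

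By Assumption 1 and homogeneity, the kernel of $\nabla^2h(\theta)$ is exactly $\mathbb R\theta$ for $\theta\in\chi(U)$. Hence
$$\nabla^2h\text{ is positive definite on }a^\perp,\text{ uniformly over }\chi(U).\tag{6}$$

Draw $\Theta'$ from a smooth prior with finite Fisher information, supported within $\epsilon$ of $\Theta$. Below, $o(1)$ refers to letting $T\to\infty$ and then $\epsilon\to0$, and it is uniform over algorithms, rounds and weights. We may assume that the Bayes regret is at most $2c^*(\Theta)\log T$, since otherwise there is nothing to prove.

**Information.** By (4), $\sum_{s\le T}\mathbb E\|x_s-x(\Theta'w_s)\|^2\le C\log T$. By Cauchy–Schwarz,
$$\mathbb E\sum_{s\le t}x_sx_s^\top\preceq t\,\mathbb EG(\Theta')+C\sqrt{t\log T}\,I .$$
The average Fisher information of $t$ rounds about $\operatorname{vec}\Theta'$ is $\Gamma^{-1}\otimes\mathbb E\sum_{s\le t}x_sx_s^\top$. So for $\log^2T\le t<T$, the total information, including that of the prior, is at most $(1+o(1))\,t\,\Gamma^{-1}\otimes G(\Theta)$.

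**Loss.** Let $\bar\Theta$ be the posterior mean after $t$ rounds. It is within $\epsilon$ of $\Theta$. Given $w_{t+1}=w$, the arm $x(\bar\Theta w)$ minimizes the posterior expected loss. Put $\Phi(\Theta')=(a^\top\Theta w)\,\chi(\Theta'w)$. Homogeneity, Taylor's theorem on $\chi(U)$, and (6) give
$$\Delta\big(\Theta'w,x(\bar\Theta w)\big)\ge\big(\tfrac12-o(1)\big)\,\|\Phi(\Theta')-\Phi(\bar\Theta)\|_{H_w}^2 .$$

The Jacobian of $\Phi$ is $w^\top\otimes J_w+o(1)$, where $J_w=I-\chi(\Theta w)a^\top$ satisfies $H_wJ_w=H_w$. By Lemma F.3, the expectation of the right side is at least
$$\frac1{2t}\Big(w^\top\Gamma w\,\operatorname{tr}\big(H_wG(\Theta)^{-1}\big)-o(1)\Big).$$
Average over $w$ and sum over $\log^2T\le t<T$. ∎

### C.3 Proof of part (c)

Keep $a$ and $\chi$ as above. Let $v$ be a unit vector orthogonal to all the objectives, and hence to $a$. For $s$ in a small closed interval around $0$, put $\Theta_s=(I+sva^\top)\Theta$. Then $v^\top\chi(\Theta_sw)=s$ for every $w$.

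By (6), the fronts of $\Theta_s$ and $\Theta_{s'}$ are at distance at least $c|s-s'|$. By (4), every arm $z$ then satisfies
$$\Delta_{\Theta_s}(z)+\Delta_{\Theta_{s'}}(z)\ge c(s-s')^2 .$$
Let $\hat s_t$ minimize $s'\mapsto\Delta_{\Theta_{s'}}(x_t)$ over the interval. Then $\Delta_{\Theta_s}(x_t)\ge\frac c2(\hat s_t-s)^2$.

Each round carries Fisher information at most $C$ about $s$. Under a smooth prior with information $I_0<\infty$, Lemma F.3 gives $\mathbb E(\hat s_t-s)^2\ge1/(Ct+I_0)$. Sum over $t$. ∎

## Appendix D. Analysis of smoothed arm sets

### D.1 Technical lemmas for Theorem 3

**Lemma D.1.** The series defining $h_{\mathcal Y}$ converges almost surely in $C^2$ on the unit sphere. With probability at least $1-e^{-d}/2$, all orthonormal $u,e$ satisfy
$$h_{\mathcal Y}(u)\in[\tfrac14,\tfrac34],\qquad e^\top\nabla^2h_{\mathcal Y}(u)\,e\in[\tfrac14,\tfrac34].$$

*Proof.* Let $p=2^j$ and $F(s)=f_j(u\cos s+e\sin s)$. By homogeneity, $e^\top\nabla^2f_j(u)e=F(0)+F''(0)$. The process $F$ has covariance $\cos^p(s-s')$. So $F(0)$, $F'(0)$ and $F''(0)$ have variances $1$, $p$ and $3p^2-2p$.

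Each of these is the inner product of $\Xi_j$ with a signed sum of at most $p^2$ tensor products of $u$ and $e$. As a Gaussian process indexed by $(u,e)$, each is therefore $Cp^3$-Lipschitz in $L^2$. By Lemma F.4, with probability at least $1-e^{-2dj}$, all three are bounded by $C2^j\sqrt{dj}$ uniformly in $(u,e)$.

We have $\sum_ja_j2^j\sqrt{dj}\le Cc_0$ and $\sum_{j\ge2}e^{-2dj}\le e^{-d}/2$. The Borel–Cantelli lemma gives convergence, and a union bound gives the estimates when $c_0$ is small. ∎

On this event, $h_{\mathcal Y}$ is homogeneous with a positive semidefinite Hessian, so it is a support function, and $\frac14\mathbb B^d\subset\mathcal Y\subset\mathbb B^d$. We have $x_\tau=(1-\tau)\nabla h+\tau\nabla h_{\mathcal Y}$. This map is bounded by $1$ and is $2\kappa$-Lipschitz on the unit sphere. Off the event, we define $x_\tau$ by the same formula.

**Lemma D.2.** Let $p=2^j$ and let $v,u,u'$ be unit vectors. Then $\operatorname{Var}(v^\top\nabla f_j(u))\ge1$ and
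$$\big|\operatorname{Cov}\big(v^\top\nabla f_j(u),\,v^\top\nabla f_j(u')\big)\big|\le(p+1)^2|u^\top u'|^{p-2}.$$

*Proof.* Put $v_\perp=v-(v^\top u)u$. Then $v^\top\nabla f_j(u)$ is the inner product of $\Xi_j$ with
$$(v^\top u)\,u^{\otimes p}+\sum_{i=1}^pu^{\otimes(i-1)}\otimes v_\perp\otimes u^{\otimes(p-i)} .$$
These $p+1$ terms are orthogonal, so the variance is $(v^\top u)^2+p\|v_\perp\|^2\ge1$. The inner product of a term for $u$ with a term for $u'$ has at least $p-2$ factors equal to $u^\top u'$. Its other factors are at most $1$ in absolute value. ∎

### D.2 Proof of Theorem 3

Fix $\alpha=2^{-i}$ with $i\ge0$, and let $A$ be a large absolute constant. Let $n=\lceil Ad\ell\rceil$, let $p=2^j$ be the least power of two with $p\ge An^2\ell/\alpha^2$, and put $\varepsilon=\tau a_j/20$. Then
$$n\le p\le8A^3d^2\ell^3/\alpha^2,\qquad\log p+\log(\kappa/\varepsilon)\le C\ell\log A .$$

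For orthonormal $u,e$ and a unit vector $v$, define $Z(u,e,v)\in\mathbb R^n$ by
$$Z_k=v^\top x_\tau(u_{k\alpha/n}),\qquad k=0,\dots,n-1 .$$

**One arc and one direction.** Condition on all the tensors except $\Xi_j$. Then $Z$ is Gaussian with some mean and with covariance $\tau^2a_j^2\Sigma$. Distinct sample points have inner product between $0$ and $\cos(\alpha/n)\le\exp(-\alpha^2/2n^2)$. By Lemma D.2, the diagonal entries of $\Sigma$ are at least $1$, and the absolute off-diagonal sum of each row is at most
$$n(p+1)^2\exp(-A\ell/4)\le\tfrac12$$
when $A$ is large. Hence $\Sigma\succeq I/2$, and the conditional density of $Z$ is at most $(\pi\tau^2a_j^2)^{-n/2}$.

A ball of radius $2\varepsilon\sqrt n$ in $\mathbb R^n$ has volume at most $(24\pi\varepsilon^2)^{n/2}$. Therefore
$$\mathbb P\big(\|Z\|\le2\varepsilon\sqrt n\big)\le(24/400)^{n/2}\le\exp(-n).$$

**All arcs and directions.** Take an $\varepsilon/(3\kappa)$-net of the triples $(u,e,v)$ with at most $(C\kappa/\varepsilon)^{3d}\le\exp(Cd\ell\log A)$ points. For large $A$, we have $\|Z\|>2\varepsilon\sqrt n$ on the whole net except with probability $\exp(-3d\ell)$. Since $\ell\ge1+i\log2$, these probabilities sum over $i\ge0$ to at most $e^{-d}/2$.

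On the event of Lemma D.1, each $Z_k$ is $3\kappa$-Lipschitz in $(u,e,v)$. So with probability at least $1-e^{-d}$, we have $\|Z\|^2\ge n\varepsilon^2$ for all triples and all dyadic $\alpha$.

Apply this bound to the arc started at $u_s$, and integrate over $s\in[0,\alpha/n]$. This gives
$$\int_0^\alpha\big(v^\top x_\tau(u_s)\big)^2ds\ \ge\ \alpha\varepsilon^2=\frac{c\,\alpha\tau^2}{j^4p^2d}\ \ge\ \frac{c\,\tau^2\alpha^5}{d^5\ell^{10}} .$$
For general $\alpha$, use the dyadic number in $(\alpha/2,\alpha]$. ∎

### D.3 Proof of Corollary 1

(a) Let $h_\tau$ be the support function of $\mathcal X_\tau$. For $\theta\ne0$, its Hessian is positive definite on $\theta^\perp$ by Lemma D.1, and $\nabla h_\tau(\theta)^\top\theta=h_\tau(\theta)>0$. Assumption 1 follows by compactness.

If $\operatorname{rank}\Theta\ge2$, the directions of $\Theta\mathbb S$ contain an arc, so the front spans by Theorem 3. If the rank is one, the front is a single point.

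(b) Take $r=r_0=\alpha/4$. Since $\|\Theta w\|\ge\alpha/\sqrt2$, the set $U$ is at distance at least $\alpha/3$ from the origin. We may therefore take $L=3\kappa/\alpha$.

Suppose the columns of $\Theta'$ are within $r_0$ of those of $\Theta$. Then they have norm at most $3$, and $\sigma_{\min}(\Theta')\ge\alpha/2$. So the angle between them is at least $\alpha/6$, and the direction of $(1-s)\theta_1'+s\theta_2'$ moves with speed at most $17/\alpha$. Changing variables in Theorem 3 gives
$$G(\Theta')\succeq\lambda I,\qquad\lambda=\frac{c\,\tau^2\alpha^6}{d^5\ell^{10}} .$$
Also $S\subset\tau\mathcal Y\subset\mathcal X_\tau$ and $s_0=\tau^2/(16d)$. Now apply Theorem 1(b) and the bound $c^*(\Theta)\le Ld/(2\lambda)$. ∎

## Appendix E. Analysis on arbitrary instances

### E.1 Technical lemmas for Lemma 1

The first lemma is the only place where $M\ge2$ is used.

**Lemma E.1 (Avoiding the origin).** Let $M\ge2$, $K\ge25$ and $b>0$. For $s\le n$, let $g_s\in\mathbb R^d$ be a function of $\eta_1,\dots,\eta_{s-1}$ and of randomness independent of the noise. Put
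$$Z_s=\sum_{i\le s}g_i\eta_i^\top,\qquad Q_s=b^2+\sum_{i\le s}\|g_i\|^2,$$
and suppose $Q_n\le\bar Q$ for a constant $\bar Q$. Then
$$\mathbb P\Big(b^2+\|Z_s\Gamma^{-1/2}\|^2\ge Q_s/K\ \text{ for all }s\le n\Big)\ge\tfrac15\,(b^2/\bar Q)^\gamma,$$
where $\gamma=C/\log K$ if $M=2$, and $\gamma=C/\sqrt K$ if $M\ge3$.

*Proof.* Condition on the independent randomness. Realize $\Gamma^{-1/2}\eta_s$ as $W(s)-W(s-1)$ for a standard Brownian motion $W$ in $\mathbb R^M$. For real $u\in[0,n]$, put
$$g(u)=g_{\lceil u\rceil},\qquad\tilde Z(u)=\int_0^ug\,dW^\top,\qquad Q(u)=b^2+\int_0^u\|g\|^2,\qquad y=\frac{b^2+\|\tilde Z\|^2}{Q}.$$
Itô's formula gives $d\|\tilde Z\|^2=2g^\top\tilde Z\,dW+M\,dQ$. So $y$ starts at $1$, has drift $(M-y)\,dQ/Q$, and satisfies $d\langle y\rangle\le4y\,dQ/Q$.

Let $m=\min(M,3)$ and
$$\phi(y)=\int_{1/K}^ys^{-m/2}\,\frac{1+4s}{(1+s)^2}\,ds .$$
The integrand equals $s^{1-m/2}(4+1/s)(1+s)^{-2}$, which is positive and decreasing. So $\phi$ is increasing and concave, and the drift of $\phi(y)$ is at least $\mathcal L(y)\,dQ/Q$, where
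$$\mathcal L(y)=(m-y)\phi'(y)+2y\phi''(y)=y^{1-m/2}\,\frac{3-13y-4y^2}{(1+y)^3}.$$

We have $\mathcal L\ge0$ on $(0,1/5]$ and $\mathcal L\ge-C$ on $[1/5,\infty)$. Since $1+4s\ge(1+s)^2$ on $[0,1]$, we also have $\phi(1/5)\ge\frac12\log K$ when $m=2$, and $\phi(1/5)\ge\sqrt K$ when $m=3$. Hence $\mathcal L+\gamma\phi\ge0$ on $[1/K,\infty)$ for the stated $\gamma$. Finally, $\phi(\infty)\le\phi(1)+4\le5\phi(1)$.

It follows that $Q^\gamma\phi(y)$, stopped when $y$ reaches $1/K$, is a bounded submartingale. It equals zero if it is stopped. Therefore
$$b^{2\gamma}\phi(1)\le\bar Q^\gamma\,\phi(\infty)\ \mathbb P\big(y>1/K\text{ on }[0,n]\big),$$
which proves the lemma. ∎

For the rest of this appendix, constants may depend on the instance and the inputs, but not on $j$ or the history. We take $j$ sufficiently large and write $K=K_j$ and $\ell=j^{2/3}$. Note that $K\ge j^4$ and $\log K=o(j)$.

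**Lemma E.2 (Greedy selection does not stall).** Let round $t+1$ lie in epoch $j$, and put $V=V_t$ and $\lambda=\lambda_{\min}(V)$. Suppose that
$$\lambda\ge Bj^2,\qquad\|V^{1/2}(\hat\Theta_t-\Theta)\|\le\ell,\qquad t+K^{8d}\lambda^2<2^j .$$
Then, given $\mathcal F_t$, with probability at least $K^{-C}$ the determinant of the Gram matrix grows by a factor of at least $1+K^{-2}$ within the next $K^{8d}\lambda^2$ rounds.

*Proof.* Condition on $\mathcal F_t$, and index the subsequent rounds by $s=1,2,\dots$

**Step 1: a spectral gap.** Let $D=V^{-1}$ have eigenvalues $1/\lambda=D_1\ge\dots\ge D_d$, and put $D_{d+1}=0$. Let $k$ be the least index with $D_{k+1}\le K^{-4}D_k$. Then $K^{-4(d-1)}/\lambda\le D_k\le1$.

Let $P$ project onto the first $k$ eigenvectors, let $P^\perp=I-P$, and let $v$ be the first unit eigenvector. Set $n=\lceil K^4/D_k^2\rceil$. Then
$$n\le K^{8d}\lambda^2,\qquad D_{k+1}\sqrt n\le2K^{-2}.\tag{7}$$
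The next $n$ rounds lie in epoch $j$ and are all greedy.

**Step 2: two coupled runs.** Continue the algorithm twice from the present state, marking the second run with primes. Both runs use the same $w_s$ and $\eta_s$. The second uses the reflected tie-break $\zeta_s'=\zeta_s-2(v^\top\zeta_s)v$. The two runs have the same law.

For the first run, and likewise for the second, define
$$z_s=D^{1/2}x_s,\qquad A_s=I+\sum_{i\le s}z_iz_i^\top,\qquad E_s=V^{1/2}(\hat\Theta_s-\Theta).$$
The normal equations read
$$A_sE_s=E_0+\sum_{i\le s}z_i\eta_i^\top.\tag{8}$$

Say that a run *stalls* if $\sum_{s\le n}\|z_s\|^2\le K^{-2}$. The determinant grows by the factor $\det A_n\ge1+\sum_{s\le n}\|z_s\|^2$. It is therefore enough to show that, with probability at least $K^{-C}$, the runs do not both stall. By symmetry, the first run then avoids stalling with at least half that probability.

Put $b=2^{-qj}\sqrt\lambda$, which lies in $[2^{-qj},1]$. Define
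$$g_s=z_s-z_s',\qquad Z_s=\sum_{i\le s}g_i\eta_i^\top,\qquad F_s=E_s-E_s',$$
$$Q_s=b^2+\sum_{i\le s}\|g_i\|^2,\qquad Q_s^\perp=\frac{b^2}{K^2}+\sum_{i\le s}\|P^\perp g_i\|^2,$$
$$\xi_s=V^{1/2}(\tilde\theta_s-\tilde\theta_s')=F_{s-1}w_s+2b(v^\top\zeta_s)v .$$
Since $\|g_s\|\le2$, we always have $Q_n\le\bar Q:=5\cdot2^j$, and so
$$\log(Q_n/Q_0)\le\log(\bar Q/b^2)\le Cj.\tag{9}$$

**Step 3: three events.**

*(i) Upper bounds on the noise.* Apply Lemma F.1 in dimension one to each matrix entry below, with failure probability $2^{-j}$ and regularizers $1$, $b^2$ and $b^2/K^2$ respectively. Each logarithmic factor is $O(j)=o(\ell^2)$. So with probability at least $1-C2^{-j}$, for all $s\le n$,
$$\Big\|\sum_{i\le s}z_i\eta_i^\top\Big\|^2\le\ell^2\Big(1+\sum_{i\le s}\|z_i\|^2\Big),\qquad\|Z_s\|^2\le\ell^2Q_s,\qquad\|P^\perp Z_s\|^2\le\ell^2Q_s^\perp,$$
and the first bound also holds for the second run.

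*(ii) Frequent active rounds.* Let $Y_s=\|PF_{s-1}\|^2+b^2$ and $c_1=\min\{\lambda_{\min}(\mathbb E\,w_1w_1^\top),\,4/d\}$, which is positive by full support. Given the past of both runs, $\|P\xi_s\|^2$ is at most $8Y_s$. Its conditional mean is at least $c_1Y_s$, because $\zeta_s$ is centered and independent of $w_s$.

Call round $s$ *active* if $\|P\xi_s\|^2\ge c_1Y_s/2$. Each round is active with conditional probability at least $c_1/16$. So with probability at least $1-2^j(1-c_1/16)^{j^2}\ge1-2^{-j}$, every $j^2$ consecutive rounds contain an active one.

*(iii) A lower bound on the noise.* By Lemma E.1 and (9), with probability at least $K^{-C}$,
$$b^2+\|Z_s\|^2\ge c\,Q_s/K\quad\text{for all }s\le n .$$
Indeed, $\gamma\log(\bar Q/b^2)$ is $O(\sqrt j)=O(\log K)$ when $M=2$, and it is $O(1)$ when $M\ge3$.

Since $\log K=o(j)$, the three events hold together with probability at least $K^{-C}$. Assume that they hold and that both runs stall. We derive a contradiction.

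**Step 4: the difference of the runs is close to $Z_s$.** By (8) and (i), $\|E_s\|$ and $\|E_s'\|$ are at most $3\ell$. So $\tilde\theta_s$ and $\tilde\theta_s'$ are within $3\ell/j+2^{-j}\le r$ of $\Theta w_s$, and both lie in $U$.

Subtracting the two versions of (8) gives
$$F_s=A_s^{-1}\big(Z_s-(A_s-A_s')E_s'\big).$$
Since both runs stall, $\|A_s^{-1}-I\|\le K^{-2}$ and
$$\|A_s-A_s'\|\le\sum_{i\le s}\|g_i\|\big(\|z_i\|+\|z_i'\|\big)\le2\sqrt{Q_s}/K .$$
Together with (i), these bounds give
$$\|F_s-Z_s\|\le7\ell\sqrt{Q_s}/K,\qquad\|\xi_s\|\le2\ell\sqrt{Q_{s-1}}.\tag{10}$$

Put $\varepsilon_s=\|z_s\|^2+\|z_s'\|^2$, so that $\sum_s\varepsilon_s\le2K^{-2}$. Apply (3) and (2) with $\delta=D^{1/2}\xi_s$, and use (10):
$$\mu\,\xi_s^\top D\xi_s\le2\ell\sqrt{Q_{s-1}}\,\|g_s\|+4\ell^2\varepsilon_sQ_{s-1},\tag{11}$$
$$\|P^\perp g_s\|^2\le D_{k+1}\|x_s-x_s'\|^2\le L^2D_{k+1}\,\xi_s^\top D\xi_s.\tag{12}$$

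**Step 5: the difference stays in the poorly explored directions.** Substitute (11) into (12) and sum. Cauchy–Schwarz, (7) and $D_{k+1}\le K^{-4}$ give
$$Q_s^\perp\le\frac{b^2}{K^2}+CD_{k+1}\big(\ell\sqrt n+\ell^2K^{-2}\big)Q_s\le\frac{C\ell}{K^2}\,Q_s .$$
By (i), (10) and $\ell^{3/2}=j$,
$$\|PF_s-Z_s\|\le\|F_s-Z_s\|+\|P^\perp Z_s\|\le Cj\sqrt{Q_s}/K .$$
Since $j^2=o(K)$, event (iii) now implies
$$b^2+\|PF_s\|^2\ge c\,Q_s/K\quad\text{for all }0\le s\le n.\tag{13}$$

**Step 6: exponential separation.** In an active round, (13) gives
$$\xi_s^\top D\xi_s\ge D_k\|P\xi_s\|^2\ge cD_kQ_{s-1}/K .$$
Suppose also that $\varepsilon_s\le D_k/K^2$. Because $\ell^2=o(K)$, the last term of (11) is then at most half of its left side. Hence
$$\|g_s\|^2\ge\frac{cD_k^2}{\ell^2K^2}\,Q_{s-1}\ge\frac{D_k^2}{K^3}\,Q_{s-1}.\tag{14}$$

At least $\lfloor n/j^2\rfloor$ rounds are active, and at most $2/D_k$ rounds have $\varepsilon_s>D_k/K^2$. Since $n\ge K^4/D_k^2$, inequality (14) holds in at least $n/(2j^2)$ rounds. As $Q_s$ is nondecreasing,
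$$\log\frac{Q_n}{Q_0}\ge\frac n{2j^2}\cdot\frac{D_k^2}{2K^3}\ge\frac K{4j^2}\ge\frac{j^2}4 .$$
This contradicts (9) for large $j$. ∎

### E.2 Proof of Lemma 1

Let $K^{-C_1}$ be the probability in Lemma E.2. By Lemma A.2(a), the last $2^{j-2}$ rounds of epoch $j$ are greedy. Within them, take $J=\lceil K^{C_1+3}\rceil$ consecutive windows of length $n_*=\lfloor2^{j-2}/J\rfloor$. Put
$$\lambda_*=\sqrt{n_*}\,K^{-4d}\ge2^{j/2}K^{-C}.$$

Call a window *eligible* if, at its start, $\lambda_{\min}(V_t)\le\lambda_*$ and $\|V_t^{1/2}(\hat\Theta_t-\Theta)\|\le\ell$. Call it *successful* if it is ineligible or if it multiplies the determinant by at least $1+K^{-2}$.

By Lemma E.2, each window is successful with conditional probability at least $K^{-C_1}$. By the Chernoff bound, at least $K^3/2$ windows are successful, except with probability $e^{-K^3/8}\le4^{-j}$.

The determinant stays between $1$ and $2^{jd}$. So at most $2djK^2<K^3/2$ windows can multiply it by $1+K^{-2}$, and some window must be ineligible. On $\mathcal E_j$ the second eligibility condition always holds, because $M\beta_j^2\le\ell^2$. Hence the minimum eigenvalue exceeds $\lambda_*$ at the start of that window, and therefore also at the end of the epoch. ∎

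### E.3 Proof of Theorem 4

For large $j$, the conclusion of Lemma 1 and the event $\mathcal E_{j+1}$ hold together with probability at least $1-3\cdot4^{-j}$. On this event all of epoch $j+1$ is greedy, because $2^{j/2}K_j^{-C}\ge B(j+1)^2$. Moreover, each round of that epoch satisfies
$$\|\tilde\theta_t-\Theta w_t\|^2\le2\beta_{j+1}^2\,2^{-j/2}K_j^C+2\cdot4^{-j}\le r^2 .$$
By (2), the total loss of the epoch is then at most $2^{j/2}K_j^C$.

The complementary event contributes at most $3\cdot2^{-j}$ expected forced rounds and at most $12\cdot2^{-j}$ expected loss. Both are summable in $j$. The finitely many initial epochs contribute a constant. Summing over $j\le\log_2T$ and substituting the value of $K_j$ proves the theorem. ∎

## Appendix F. Auxiliary lemmas

**Lemma F.1 (Abbasi-Yadkori et al., 2011, Theorem 1).** Let $a_s\in\mathbb R^k$ be predictable, let the scalars $\epsilon_s$ be conditionally $1$-sub-Gaussian, and let $\bar V_t=a_0I+\sum_{s\le t}a_sa_s^\top$ with $a_0>0$. With probability at least $1-\delta$, for all $t$,
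$$\Big\|\sum_{s\le t}a_s\epsilon_s\Big\|^2_{\bar V_t^{-1}}\le\log\frac{\det\bar V_t}{a_0^k\,\delta^2}.$$

**Lemma F.2 (Tropp, 2011, Theorem 3.1).** Let $X_1,\dots,X_n$ be adapted $d\times d$ matrices with $0\preceq X_s\preceq I$. For every $m>0$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_sX_s\Big)\le\frac m2\ \text{ and }\ \lambda_{\min}\Big(\sum_s\mathbb E[X_s\mid\mathcal F_{s-1}]\Big)\ge m\Big)\le de^{-m/8}.$$

**Lemma F.3 (van Trees inequality; see Gassiat and Stoltz, 2024).** Let $\vartheta$ have a smooth, compactly supported prior with finite Fisher information matrix $\mathcal I_0$. Suppose the model is differentiable in quadratic mean, with bounded Fisher information $\mathcal I(\vartheta)$. For every $C^1$ map $\Phi$ and every estimator $\hat\Phi$,
$$\mathbb E\big[(\hat\Phi-\Phi(\vartheta))(\hat\Phi-\Phi(\vartheta))^\top\big]\succeq\bar J\,\big(\mathcal I_0+\mathbb E\,\mathcal I(\vartheta)\big)^{-1}\bar J^\top,$$
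where $\bar J$ is the prior mean of the Jacobian of $\Phi$.

**Lemma F.4 (Dudley's bound with the Borell–TIS inequality; see Adler and Taylor, 2007).** Let $X$ be a continuous centered Gaussian process on a subset of $2\mathbb B^k$. Suppose its standard deviation is at most $\sigma$ and it is $\Lambda$-Lipschitz in $L^2$. For every $u\ge1$, with probability at least $1-e^{-u}$,
$$\sup|X|\le C\sigma\sqrt{k\log(2+\Lambda/\sigma)+u}\,.$$
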